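\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\TSAT}{\ensuremath{\mathrm{TSAT}}}
\newcommand{\TCSAT}{\ensuremath{\mathrm{TCSAT}}}
\newcommand{\OSAT}{\ensuremath{\mathrm{OSAT}}}
\newcommand{\OCSAT}{\ensuremath{\mathrm{OCSAT}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\cin}{c_{\mathrm{in}}}

\title{A Short Proof of the Satisfiability Dichotomy for Sub-Boolean Fragments of \ALC\ with General Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability in the description logic \ALC\ with general axioms is either trivial or \EXP-hard for each finite set of Boolean operators, provided that both quantifiers and arbitrarily many roles are available. Meier and Schneider located this border in 2010 and raised all lower bounds to \EXP\ in 2011. We give a short proof of the dichotomy in this stronger form. Every hard case comes from one encoding of alternating Turing machines that contains no Boolean operator, together with at most two further axioms. The only result we import is that alternating polynomial space equals \EXP.
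\end{abstract}

\section{Introduction}

Reasoning in \ALC\ with general axioms takes exponential time, and a natural way to look for easier fragments is to limit the Boolean operators. Meier and Schneider \cite{MS10} did this for every finite set $B$ of operators and for four satisfiability problems involving TBoxes and ontologies. Their main theorem says for which $B$ all instances are satisfiable, and gives a lower bound of \coNP, \PSPACE\ or \EXP\ in the other cases. For related classifications, see the survey \cite{BCGM26}.

The same authors later showed that all nontrivial cases are \EXP-complete. Their argument \cite[Section~3.1]{MS11} is the simplest earlier proof known to us, and it has four ingredients. Hardness in the presence of conjunction is imported from work on Tarskian set constraints \cite{GMWK02}. Normalisation rules then remove the conjunctions. A translation through circuits transfers the result between sets of operators that generate the same functions. Finally, Post's lattice \cite{Pos41} shows that no case has been missed.

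The proof in this paper needs none of the four, nor the hardness of \ALC\ or of any other logic. For general axioms with both quantifiers and arbitrarily many roles, we show that
\begin{itemize}
\item all four problems are trivial if every operator maps $(\top,\dots,\top)$ to $\top$,
\item TBox satisfiability is also trivial if every operator maps $(\bot,\dots,\bot)$ to $\bot$,
\item each of the problems is \EXP-hard in all its remaining cases.
\end{itemize}

The point is that an alternating machine can be described without Boolean operators from the start. Our encoding follows that of Kr\"otzsch, Rudolph and Hitzler \cite{KRH13}, in a tradition going back to Fischer and Ladner \cite{FL79}: universal restrictions pass configurations forwards, and existential restrictions pass acceptance backwards. Such encodings use conjunction for two purposes. The first is to combine state, head position and tape symbol. We put the state and the head position into the name of the role, so that only one premise is left. The second is to say that both successors of a universal configuration accept. We demand the second successor only after the first has accepted, so that acceptance of the second suffices.

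That an edge can stand for a conjunct is an idea of Meier and Schneider. Their rule (NF7) in \cite{MS11} replaces $A\sqcap B\sub C$ with $A\sub\exists R.\top$, $B\sub\forall R.A'$ and $\exists R.A'\sub C$, for fresh $R$ and $A'$. Here the edges of the computation do this job themselves, and no elimination step is needed.

\section{Preliminaries}

\paragraph*{Description Logic.}
Let $B$ be a finite set of Boolean functions over the truth values $\top,\bot$, which we identify with the corresponding operators. Constants are allowed. The \emph{$B$-concepts} are given by
\[
  C ::= A \mid f(C,\dots,C) \mid \exists R.C \mid \forall R.C,
\]
with $A$ an atomic concept, $R$ a role and $f\in B$. A \emph{TBox} consists of finitely many inclusions $C\sub D$. An \emph{ontology} may also contain finitely many assertions $C(a)$ and $R(a,b)$ about individuals $a,b$.

An interpretation $\I$ has a nonempty domain $\Delta^\I$ and assigns subsets, binary relations and elements to atomic concepts, roles and individuals. Operators are evaluated pointwise. An element lies in $(\exists R.C)^\I$ if some $R$-successor of it lies in $C^\I$, and in $(\forall R.C)^\I$ if all its $R$-successors do. The axioms $C\sub D$, $C(a)$ and $R(a,b)$ hold in $\I$ if $C^\I\subseteq D^\I$, $a^\I\in C^\I$ and $(a^\I,b^\I)\in R^\I$, respectively. A \emph{model} of a set of axioms satisfies all of them. We write $\T\models C\sub D$ if $C\sub D$ holds in every model of $\T$.

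The inputs of the following problems are built from $B$-concepts.
\begin{description}
\item[$\TSAT(B)$:] Does a given TBox have a model?
\item[$\TCSAT(B)$:] Does a given TBox have a model in which a given concept is nonempty?
\item[$\OSAT(B)$, $\OCSAT(B)$:] The same two questions for ontologies.
\end{description}
A problem is \emph{trivial} if the answer is yes for every instance.

\paragraph*{Complexity Theory.}
Hardness refers to logspace many-one reductions. An \emph{alternating machine} has a tape alphabet $\Gamma$, a set $Q$ of states, each of which is \emph{accepting}, \emph{existential} or \emph{universal}, an initial state, and two transition functions $\delta_0,\delta_1\colon Q\times\Gamma\to Q\times\Gamma\times\{-1,0,1\}$.

On a tape with $n$ cells, a \emph{configuration} $c$ consists of a word in $\Gamma^n$ and a \emph{control} $p=(q,i)$, where $q$ is the state and $i\in\{1,\dots,n\}$ the head position. Applying $\delta_k$ to $c$ gives the successor $c_k$; a head that would leave the tape stays in place. Let $W$ be the least set of configurations that contains $c$ whenever
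\begin{itemize}
\item the state of $c$ is accepting, or
\item it is existential and at least one of $c_0,c_1$ is in $W$, or
\item it is universal and both $c_0$ and $c_1$ are in $W$.
\end{itemize}
The initial configuration $\cin$ for an input $w$ has the initial state, head position~$1$, and $w$ padded with blanks on the tape.

\begin{theorem}[\cite{CKS81}]\label{thm:cks}
For every $L\in\EXP$ there are an alternating machine and a polynomial $s$ such that, for all inputs $w$ and with $n=s(|w|)>|w|$ cells, $w\in L$ iff $\cin\in W$.
\end{theorem}

The form of the machine is the usual harmless convention: wider branching is split using extra states, a single move is duplicated, and rejection is replaced by an endless loop.

\paragraph*{Boolean operators.}
For $b\in\{\top,\bot\}$, a function $f$ is \emph{$b$-reproducing} if $f(b,\dots,b)=b$. A constant is $b$-reproducing iff it equals $b$. We write $\mathsf{R}_1$ and $\mathsf{R}_0$ for the sets of $\top$- and $\bot$-reproducing functions. To compare with \cite{MS10}, we also use the \emph{clone} $[B]$, the closure of $B$ and the projections under composition.

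\paragraph*{Auxiliary results.}
The lower bounds use the operators only through the next observation. For negation, it appears in \cite[Lemma~2]{MS10}.

\begin{lemma}\label{lem:force}
Let $C$ be a concept and $\I$ an interpretation.
\begin{enumerate}
\item If $f\notin\mathsf{R}_1$, then $C\sub f(C,\dots,C)$ holds in $\I$ iff $C^\I=\emptyset$.
\item If $g\notin\mathsf{R}_0$, then $g(C,\dots,C)\sub C$ holds in $\I$ iff $C^\I=\Delta^\I$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $f(\top,\dots,\top)=\bot$, the first inclusion is violated exactly by the elements of $C^\I$. As $g(\bot,\dots,\bot)=\top$, the second is violated exactly by the elements outside $C^\I$. \qed
\end{proof}

\section{Complexity Results for TSAT, TCSAT, OSAT, OCSAT}

\paragraph*{Main results.}
The classification depends on just two rows of each truth table.

\begin{theorem}\label{thm:main}
Let $B$ be a finite set of Boolean functions.
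\begin{enumerate}
\item $\TCSAT(B)$, $\OSAT(B)$ and $\OCSAT(B)$ are trivial if $B\subseteq\mathsf{R}_1$, and \EXP-hard otherwise.
\item $\TSAT(B)$ is trivial if $B\subseteq\mathsf{R}_1$ or $B\subseteq\mathsf{R}_0$, and \EXP-hard otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:trivial} below gives the trivial cases and Lemma~\ref{lem:hard} the hard ones. \qed
\end{proof}

\begin{corollary}\label{cor:clones}
Let $B$ be a finite set of Boolean functions.
\begin{enumerate}
\item If $[B]$ contains $\bot$ or $\neg$, then $\TCSAT(B)$, $\OSAT(B)$ and $\OCSAT(B)$ are \EXP-hard.
\item If $[B]$ contains both constants or $\neg$, then $\TSAT(B)$ is \EXP-hard.
\item If $[B]\subseteq\mathsf{R}_1$, then all four problems are trivial. If $[B]\subseteq\mathsf{R}_0$, then $\TSAT(B)$ is trivial.
\end{enumerate}
\end{corollary}
\begin{proof}
Each $\mathsf{R}_i$ contains the projections and is closed under composition, so $B\subseteq\mathsf{R}_i$ iff $[B]\subseteq\mathsf{R}_i$. Moreover, $\bot,\neg\notin\mathsf{R}_1$ and $\top,\neg\notin\mathsf{R}_0$. \qed
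\end{proof}

This covers the main results of \cite{MS10}, namely Theorem~5 and Corollaries~7 and~8, with \EXP\ in place of \coNP\ and \PSPACE. Indeed, among the clones in the hardness statements there, $\mathsf{I}_0,\mathsf{E}_0,\mathsf{V}_0$ contain $\bot$, the clones $\mathsf{I},\mathsf{E},\mathsf{V}$ contain both constants, and $\mathsf{N}_2,\mathsf{D},\mathsf{BF}$ contain negation. Hardness of \TSAT\ is asserted only for the last two groups.

Parts (1) and (2) of that Theorem~5 must be read as in its corollaries: in (1), $\bot$ is available besides $\land$ or $\lor$, and in (2), all self-dual functions are expressible. Read literally, they would include $B=\{\land\}$ and $B=\{\mathrm{id}\}$, which are trivial by part~(6). Nothing is lost by this reading, since Theorem~\ref{thm:main} gives hardness in every nontrivial case.

The lower bounds are tight by the \EXP\ upper bound in \cite[Theorem~8]{MS11}. That bound is not part of the main theorem of \cite{MS10}, and we neither use nor reprove it.

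\subsection*{Proofs of the main results.}

For the trivial cases we use the one-element models of \cite{MS10}.

\begin{lemma}\label{lem:trivial}
If $B\subseteq\mathsf{R}_1$, then all four problems are trivial. If $B\subseteq\mathsf{R}_0$, then $\TSAT(B)$ is trivial.
\end{lemma}
\begin{proof}
Suppose that all functions in $B$ are $b$-reproducing. Take a single element $x$, let every individual denote $x$ and every role $\{(x,x)\}$, and give every atomic concept the value $b$ at $x$. Then $\exists R.C$ and $\forall R.C$ have the same value as $C$, so by induction every $B$-concept has the value $b$. Hence all inclusions hold. If $b=\top$, then all assertions hold too and all $B$-concepts are nonempty. \qed
\end{proof}

All hard cases rest on the following reduction.

\begin{lemma}\label{lem:core}
Let $L\in\EXP$. From a word $w$ one can compute in logarithmic space a TBox $\T$ without Boolean operators or constants, and atomic concepts $S,Y$, such that $w\in L$ iff $\T\models S\sub Y$.
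\end{lemma}
\begin{proof}
Take the machine and the tape length $n$ from Theorem~\ref{thm:cks}. We use an atomic concept $H_p$ for each control $p$, and an atomic concept $T_{j,a}$ for ``cell $j$ holds $a$''. The configuration with control $p$ and tape $a_1\dots a_n$ is identified with the set $\{H_p,T_{1,a_1},\dots,T_{n,a_n}\}$. There are three more atomic concepts: $S$ marks the start, $Y$ marks acceptance, and $E$ is a dummy filler. For each control $p$ and $k\in\{0,1\}$ there is a role $R_{p,k}$.

For all $p=(q,i)$, $k\in\{0,1\}$ and $a\in\Gamma$, the TBox $\T$ contains the axioms below. In them, $a'$ is the symbol written and $p'$ the control reached when $\delta_k$ is applied with control $p$ and scanned symbol $a$.

\smallskip\noindent
One step of the machine:
\begin{equation}\label{ax:step}
\begin{gathered}
T_{i,a}\sub\forall R_{p,k}.H_{p'},\qquad T_{i,a}\sub\forall R_{p,k}.T_{i,a'},\\
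T_{j,a}\sub\forall R_{p,k}.T_{j,a}\quad\text{for all } j\neq i.
\end{gathered}
\end{equation}
If $q$ is accepting:
\begin{equation}\label{ax:acc}
H_p\sub Y.
\end{equation}
If $q$ is existential, try both successors:
\begin{equation}\label{ax:ex}
H_p\sub\exists R_{p,k}.E,\qquad \exists R_{p,k}.Y\sub Y.
\end{equation}
If $q$ is universal, check one successor after the other:
\begin{equation}\label{ax:un}
H_p\sub\exists R_{p,0}.E,\qquad \exists R_{p,0}.Y\sub\exists R_{p,1}.E,\qquad \exists R_{p,1}.Y\sub Y.
\end{equation}
The start:
\begin{equation}\label{ax:start}
S\sub A\quad\text{for all } A\in\cin.
\end{equation}
The machine is fixed, so these $O(n^2)$ axioms can be listed in logarithmic space using counters for $i$ and $j$. Reading off (\ref{ax:step}), we have for every configuration $c$ with control $p$ that
\[
c_k=\{A'\mid A\sub\forall R_{p,k}.A' \text{ is in } \T \text{ for some } A\in c\}.\tag{$*$}
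\]

``$\Rightarrow$'': Let $\I$ be a model of $\T$. Say that an element $x$ \emph{realises} $c$ if $x\in A^\I$ for all $A\in c$. An element may realise several configurations. We show by induction on the generation of $W$ that
\[
\text{if $c\in W$ and $x$ realises $c$, then $x\in Y^\I$.}
\]
Let $p=(q,i)$ be the control of $c$, so that $x\in H_p^\I$. By $(*)$, every $R_{p,k}$-successor of $x$ realises $c_k$. Hence, if $c_k$ entered $W$ before $c$, all these successors lie in $Y^\I$.
\begin{itemize}
\item If $q$ is accepting, then $x\in Y^\I$ by (\ref{ax:acc}).
\item If $q$ is existential, then some $c_k$ entered $W$ before $c$. The first axiom of (\ref{ax:ex}) gives $x$ an $R_{p,k}$-successor, which lies in $Y^\I$. The second gives $x\in Y^\I$.
\item If $q$ is universal, then both $c_0$ and $c_1$ entered $W$ before $c$. The first axiom of (\ref{ax:un}) gives $x$ an $R_{p,0}$-successor, which lies in $Y^\I$. The second therefore gives $x$ an $R_{p,1}$-successor, which also lies in $Y^\I$. The third gives $x\in Y^\I$.
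\end{itemize}
By (\ref{ax:start}), every element of $S^\I$ realises $\cin$. If $w\in L$, then $\cin\in W$, and so $S^\I\subseteq Y^\I$.

\smallskip
``$\Leftarrow$'': Let $\Delta^\I$ be the set of all configurations. Put $A^\I=\{c\mid A\in c\}$ for $A$ of the form $H_p$ or $T_{j,a}$, and
\[
S^\I=\{\cin\},\qquad Y^\I=W,\qquad E^\I=\Delta^\I.
\]
Let $R_{p,k}^\I$ consist of the edges $(c,c_k)$ where $c$ has control $p$, with one exception: if the state is universal and $k=1$, keep the edge only when $c_0\in W$.

Then (\ref{ax:step}) holds by $(*)$, and (\ref{ax:acc}) and (\ref{ax:start}) hold by definition. The axioms (\ref{ax:ex}) hold because an existential configuration has both its edges and lies in $W$ as soon as one successor does. In (\ref{ax:un}), the first axiom holds because the $R_{p,0}$-edge is always present, and the second because the $R_{p,1}$-edge is kept when $c_0\in W$. For the third, let $c$ have an $R_{p,1}$-edge into $W$. Then $c_1\in W$, and $c_0\in W$ since the edge was kept, so $c\in W$.

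Thus $\I$ is a model of $\T$. If $\T\models S\sub Y$, then $\cin\in W$, that is, $w\in L$. \qed
\end{proof}

It remains to express the failure of $S\sub Y$ with operators from $B$. As in \cite[Lemma~3]{MS10}, a fresh role lets every element point to one witness.

\begin{lemma}\label{lem:hard}
If $B\not\subseteq\mathsf{R}_1$, then $\TCSAT(B)$, $\OSAT(B)$ and $\OCSAT(B)$ are \EXP-hard. If in addition $B\not\subseteq\mathsf{R}_0$, then so is $\TSAT(B)$.
\end{lemma}
\begin{proof}
Let $L\in\EXP$, and for a word $w$ take $\T,S,Y$ from Lemma~\ref{lem:core}. With a fresh role $U$, abbreviate $P=\exists U.S$ and $N=\exists U.Y$. Fix $f\in B\setminus\mathsf{R}_1$ and, for \TSAT, also $g\in B\setminus\mathsf{R}_0$. Let $\T'=\T\cup\{N\sub f(N,\dots,N)\}$, and map $w$ to
\[
\begin{array}{l@{\qquad}l}
(\T',P) & \text{for \TCSAT\ and \OCSAT},\\[2pt]
\T'\cup\{P(a)\} & \text{for \OSAT},\\[2pt]
\T'\cup\{g(P,\dots,P)\sub P\} & \text{for \TSAT}.
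\end{array}
\]

If the instance is satisfiable, then by Lemma~\ref{lem:force} some model $\I$ of $\T$ has $P^\I\neq\emptyset$ and $N^\I=\emptyset$. Hence $S^\I\not\subseteq Y^\I$, and so $w\notin L$.

Conversely, if $w\notin L$, then some model $\I$ of $\T$ has an element $x\in S^\I\setminus Y^\I$. Set $U^\I=\Delta^\I\times\{x\}$ and $a^\I=x$, which does not affect $\T$. Now $P^\I=\Delta^\I$ and $N^\I=\emptyset$, so $\I$ satisfies the instance by Lemma~\ref{lem:force}.

We have reduced the complement of $L$ to each problem. This suffices because \EXP\ is closed under complement. \qed
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} recovers the classification of \cite{MS10}, with the lower bounds of \cite{MS11}, from a single machine encoding. The proof also explains why the border lies where it does:
\begin{itemize}
\item inclusions and the two quantifiers carry the whole computation,
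\item an operator outside $\mathsf{R}_1$ is used once, to make a concept empty,
\item for \TSAT, an operator outside $\mathsf{R}_0$ is used once, to make a concept nonempty.
\end{itemize}

Lemma~\ref{lem:core} says in addition that subsumption with respect to general TBoxes, with both quantifiers, is \EXP-hard for every $B$, even the empty set. This includes the cases for which \cite[Theorem~5]{Mei12} gives only $\mathsf{P}$- or \coNP-hardness.

Like the reductions in \cite{MS10,MS11} for $B=\{\top,\bot\}$, ours uses both quantifiers and a number of roles that grows with the input. It does not address a bounded number of roles, or the fragments with at most one quantifier that are also studied in \cite{MS11}.

\end{document}
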